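\documentclass[a4paper,10pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb,dsfont}
\usepackage{cite}
\usepackage{enumerate}
\usepackage[margin=30mm]{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Rop}{\mathcal{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{Strong Mixing as Sparse Contamination:\\
A Coupling Theorem for $\alpha$-Mixing Sequences\\
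with Applications to Median-of-Means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Robust estimators for time series are usually analyzed under two separate hypotheses: a decay rate for the mixing coefficients and a bound on the number of outliers. We show that strong mixing can itself be treated as contamination. Every strictly stationary $\alpha$-mixing sequence in a standard Borel space, however slowly it mixes, can be changed on a set of times of arbitrarily small density, keeping its marginal law, so that it satisfies Rosenthal's inequality for independent variables up to a factor $n^{o(1)}$. A single modification serves all sample sizes $n$, all exponents $p\ge2$, and all scalar or symmetric matrix-valued functions in $L^p$. No prescribed subpolynomial sequence can replace the factor $n^{o(1)}$. For variances and a fixed sample size we give explicit constants; under polynomial mixing they have the order that Berbee's lemma gives under $\beta$-mixing. As an application, we show that for stationary $\alpha$-mixing data the median-of-means process with $K$ blocks of a sufficiently large fixed size almost surely reaches a prescribed accuracy as $K\to\infty$, uniformly over functions of variance at most one in spaces of dimension $K^\gamma$, $\gamma<1$. No mixing rate is needed, and any fixed fraction below one half of the blocks may be corrupted.
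\end{abstract}

\section{Introduction}\label{sec:intro}

A standard way to study a weakly dependent sequence is to replace it by an independent one and to pay for the difference. For $\beta$-mixing sequences the price is given by the coupling lemma of Berbee~\cite{berbee}. For every $k$, one can change each observation with probability at most $\beta(k)$ so that the observations in each residue class modulo $k$ become independent. The lemma holds in every standard Borel space, and the modified sample does not depend on the statistic to be studied. In the language of robust statistics, a $\beta$-mixing sample is a contaminated version of $k$ interlaced i.i.d.\ samples. Much of nonparametric statistics for dependent data rests on this fact; see Deb and Mukherjee~\cite{deb} for a recent treatment that includes long-range dependence.

For the weaker $\alpha$-mixing condition of Rosenblatt~\cite{rosenblatt} this reduction is not available. The couplings of Bradley~\cite{bradley83} and Rio~\cite[Chapter~5]{rio} concern real random variables, and Dehling~\cite{dehling} showed that approximation by independent variables can fail in Hilbert space. One therefore works with moment and exponential inequalities for one function at a time, and these require a rate of mixing. Examples are the inequalities of Rio~\cite[Chapter~6]{rio} and of Merlev\`ede, Peligrad and Rio~\cite{mpr}, and the Rosenthal inequality and empirical central limit theorem for geometric mixing of Dedecker, Kroll, Merlev\`ede and Wendler~\cite{dkmw}.

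Recently, Lovas and Tukora~\cite{lt} obtained deviation bounds for the median-of-means (MoM) estimator and the MoM process of an $\alpha$-mixing sequence, allowing some blocks to be corrupted. Dependence and contamination appear there as two separate obstacles, measured by a mixing coefficient and by the number of corrupted blocks. Their uniform bound assumes that a single block is already accurate over the whole function class with probability greater than one half. In general, this forces the block size to grow with the class.

In this paper we convert the first obstacle into the second. Independence is out of reach (Remark~\ref{rem:opt}), but we show that a sparse corruption restores the moment inequalities of independent sums up to a subpolynomial factor, for all functions at once.

The closest earlier result is due to Bradley~\cite{bradley90}, who showed that strong mixing amounts to ``$\rho$-mixing except on small sets''. For $\rho$-mixing sequences, Shao~\cite{shao} proved Rosenthal inequalities with subpolynomial constants. These two facts cannot simply be combined. Bradley's exceptional set belongs to one cut between past and future, whereas a sum of $n$ terms involves cuts at all locations and on all scales. Typically some of these cuts are exceptional, and removing observations destroys the centering of the sums. To our knowledge, no coupling of the kind obtained here has appeared in the literature.

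\smallskip
We recall the definitions. For $\sigma$-algebras $\G,\HH$, let
$\alpha(\G,\HH)=\sup_{G\in\G,\,H\in\HH}|\P(G\cap H)-\P(G)\P(H)|$, and for a sequence $X=(X_t)_{t\in\Z}$ let
\[
\alpha^X(k)=\sup_{j\in\Z}\alpha\bigl(\sigma(X_t:t\le j),\,\sigma(X_t:t\ge j+k)\bigr),\qquad k\ge1.
\]
The sequence is \emph{strongly mixing} if $\alpha^X(k)\to0$; see Bradley~\cite{bradley05} for a survey. All state spaces are standard Borel, and the probability space is enlarged whenever independent variables are needed.

\smallskip
We prove the following.
\begin{itemize}
\item For every strictly stationary strongly mixing $X$ and every $\eps>0$ there is a jointly stationary $X^*$, with the same marginal law and $\P(X_0^*\ne X_0)\le\eps$, that satisfies the matrix Rosenthal inequality of every order $p\ge2$ up to a factor $n^{o(1)}$ (Theorem~\ref{thm:main}). The factor depends only on $p$, $\eps$ and the mixing coefficients. This is our main result.

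\item For variances of real functions and a fixed sample size, we give a version with explicit constants that needs only identical distribution (Theorem~\ref{thm:var}). It inflates variances by at most $8\exp(64\eps^{-1}\sum_{k\le n}\alpha^X(k)/k)$.

\item For $\eps\le1/6$ the exponent cannot be improved beyond a constant factor, for nonincreasing rates $a_k\ge k^{-1/4}$ with $\sum_k a_k/k=\infty$ (Theorem~\ref{thm:lower}). In particular, the factor $n^{o(1)}$ is best possible.

\item For stationary strongly mixing data, we deduce almost sure uniform bounds over polynomially many linear spaces of dimension $n^\gamma$, $\gamma<1$. They hold for the sample mean if the functions are uniformly bounded (Theorem~\ref{thm:ULLN}). For the MoM process, bounded variances suffice and a fixed fraction below one half of the blocks may be corrupted; the block size depends on the tolerance but not on the class (Theorem~\ref{thm:MoM}).
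\end{itemize}
We do not claim that $X^*$ is mixing or that it satisfies exponential inequalities. Like Berbee's coupling, it is a device for proofs and is not computed from the data.

\section{Main results}\label{sec:main}

Let $X=(X_t)_{t\in\Z}$ be identically distributed with law $P$ on $\X$, and write $Pf=\E f(X_0)$. For a real symmetric random matrix $F$ we put $\|F\|_p=(\E\tr|F|^p)^{1/p}$. This is the usual $L^p$ norm for $1\times1$ matrices and the Schatten norm for deterministic ones. The positive semidefinite order is denoted by $\preceq$. For measurable functions $f=(f_1,\dots,f_n)$ from $\X$ to the symmetric matrices of some common size, let
\begin{equation}\label{eq:Np}
N_p(f)=\Bigl\|\sum_{t=1}^nPf_t^2\Bigr\|_{p/2}^{1/2}+\Bigl(\sum_{t=1}^n\|f_t(X_0)\|_p^p\Bigr)^{1/p},\qquad 2\le p<\infty .
\end{equation}
We always assume that the last sum is finite. We use the martingale form of Rosenthal's inequality, due to Burkholder~\cite{burkholder} for scalars and to Junge and Xu~\cite{jx} for matrices. It states that, for symmetric martingale differences $d_j$ with respect to a filtration $(\F_j)$,
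\begin{equation}\label{eq:JX}
\Bigl\|\sum_jd_j\Bigr\|_p\le c_p\biggl(\Bigl\|\sum_j\E[d_j^2\mid\F_{j-1}]\Bigr\|_{p/2}^{1/2}+\Bigl(\sum_j\|d_j\|_p^p\Bigr)^{1/p}\biggr),
\end{equation}
where $c_p\ge1$ depends only on $p$. In particular, $\|\sum_t(f_t(X_t)-Pf_t)\|_p\le2c_pN_p(f)$ if the $X_t$ are independent. This is the inequality that we wish to recover.

Let $X'$ be an independent copy of $X$ and put $Z_t=(X_t,X_t')$. Then $\alpha^Z\le2\alpha^X$, by the subadditivity of $\alpha$ over independent pairs~\cite{bradley05}. Call a function of $Z$ \emph{even} if it is unchanged when $X$ and $X'$ are exchanged, and \emph{odd} if it changes sign. The differences
\[
\Delta_t=f_t(X_t)-f_t(X_t')
\]
are odd. An integrable odd function is centered, and it stays odd when multiplied by an even cutoff. This allows us to discard observations without creating a bias.

The first lemma describes a single cut. It is a weighted form of the phenomenon found by Bradley~\cite{bradley90}; Grothendieck's inequality was applied to strong mixing by Dehling and Philipp~\cite{dp}.

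\begin{lemma}[One cut]\label{lem:cut}
Let $S,S'\subset\Z$ satisfy $\min S'-\max S\ge k$, and put $\G=\sigma(Z_t:t\in S)$ and $\HH=\sigma(Z_t:t\in S')$. There are even nonnegative variables $u\in L^1(\G)$ and $v\in L^1(\HH)$ with $\E u\le1$ and $\E v\le1$ such that, for all real $F\in L^2(\G)$ and $G\in L^2(\HH)$,
\begin{equation}\label{eq:cut}
2|\cov(F,G)|\le16\,\alpha^X(k)\bigl(\E[uF^2]+\E[vG^2]\bigr).
\end{equation}
\end{lemma}
\begin{proof}
The covariance is a bilinear form on $L^\infty(\G)\times L^\infty(\HH)$ of norm at most $4\alpha^Z(k)\le8\alpha^X(k)$. Grothendieck's factorization theorem~\cite[Section~2]{pisier} states that a real bilinear form $\varphi$ on a product of two such spaces satisfies
\[
|\varphi(F,G)|\le K_G\|\varphi\|\,\mu(F^2)^{1/2}\mu'(G^2)^{1/2}
\]
for some positive linear functionals $\mu,\mu'$ of norm one, where $K_G<2$. By the Yosida--Hewitt decomposition~\cite{yh}, $\mu=u\,d\P+\mu_s$ with $u\ge0$ and $\E u\le1$, and there are sets $A_j\in\G$ with $\mu_s(A_j)=0$ and $\P(A_j)\to1$. Define $v$ and $B_j$ from $\mu'$ in the same way. Applying the inequality to $F\ind_{A_j}$ and $G\ind_{B_j}$ and letting $j\to\infty$ gives~\eqref{eq:cut} for bounded $F,G$. The general case follows by truncation. Finally, \eqref{eq:cut} remains true when $X$ and $X'$ are exchanged in $u$ and $v$, and averaging the two versions makes $u$ and $v$ even.
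\end{proof}

The second lemma turns even weights into a coupling. Let $\Theta$ be an auxiliary random element independent of $Z$, and let $w_t\in[0,1]$ be functions of $(Z,\Theta)$ that are even for each value of $\Theta$. Define random probability measures $\nu_t$ on $\X$ by
\begin{equation}\label{eq:nu}
\nu_tf=\E\bigl[w_tf(X_t)+(1-w_t)f(X_t')\mid X\bigr].
\end{equation}
Given $X$, draw $X_t^*$ from $\nu_t$, independently for different $t$.

\begin{lemma}[From weights to a coupling]\label{lem:coupling}
The sequence $X^*$ has the following properties.
\begin{enumerate}[(i)]
\item Each $X_t^*$ has law $P$, and $\P(X_t^*\ne X_t)\le\E(1-w_t)$.
\item For real $f_t\in L^2(P)$, $\ \var\bigl(\sum_{t=1}^nf_t(X_t^*)\bigr)\le\|\sum_{t=1}^nw_t\Delta_t\|_2^2+\sum_{t=1}^n\var f_t(X_0)$.
\item Suppose that $w_t\in\{0,1\}$ and that, for some $b\ge1$, $\|\sum_{t=1}^nw_t\Delta_t\|_p\le bN_p(f)$ for all $f$. Then $\|\sum_{t=1}^n(f_t(X_t^*)-Pf_t)\|_p\le5c_pb\,N_p(f)$ for all $f$.
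\end{enumerate}
\end{lemma}
\begin{proof}
By~\eqref{eq:nu},
\begin{equation}\label{eq:bias}
\nu_tf_t-Pf_t=\E[w_t\Delta_t\mid X].
\end{equation}
Since $w_t\Delta_t$ is odd, $\E\nu_tf_t=Pf_t$. Moreover, $\nu_t(\{X_t\})\ge\E[w_t\mid X]$. This proves (i). Part (ii) follows from~\eqref{eq:bias} by decomposing the variance conditionally on $X$.

For (iii), \eqref{eq:bias} gives $\|\sum_t(\nu_tf_t-Pf_t)\|_p\le bN_p(f)$. The variables $d_t=f_t(X_t^*)-\nu_tf_t$ are martingale differences for $\F_t=\sigma(X,X_1^*,\dots,X_t^*)$, with $\|d_t\|_p\le2\|f_t(X_0)\|_p$. As $w_t\in\{0,1\}$,
\[
\E[d_t^2\mid\F_{t-1}]\preceq\nu_tf_t^2=\E\bigl[(f_t(X_t')+w_t\Delta_t)^2\mid X\bigr]\preceq2Pf_t^2+2\,\E[w_t\Delta_t^2\mid X].
\]
The matrix $\sum_tw_t\Delta_t^2$ is the average of $(\sum_ts_tw_t\Delta_t)^2$ over all signs $s_t=\pm1$. The hypothesis, applied to $(s_tf_t)$, shows that its $L^{p/2}$ norm is at most $b^2N_p(f)^2$. Hence $\|\sum_t\E[d_t^2\mid\F_{t-1}]\|_{p/2}\le4b^2N_p(f)^2$, and~\eqref{eq:JX} gives $\|\sum_td_t\|_p\le4c_pbN_p(f)$.
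\end{proof}

\begin{theorem}[Coupling theorem]\label{thm:main}
Let $a_k\downarrow0$ and $\eps\in(0,1)$. There is a sequence $\lambda_n=o(\log n)$, depending only on $(a_k)$ and $\eps$, with the following property. For every strictly stationary sequence $X$ with $\alpha^X(k)\le a_k$ for all $k$, there is a sequence $X^*$ such that
\begin{enumerate}[(i)]
\item $(X_t,X_t^*)_{t\in\Z}$ is strictly stationary and ergodic, $X_0^*$ has law $P$, and $\P(X_0^*\ne X_0)\le\eps$;
\item for all $n\ge1$, all $p\in[2,\infty)$ and all $f=(f_1,\dots,f_n)$ as in~\eqref{eq:Np},
\begin{equation}\label{eq:main}
\Bigl\|\sum_{t=1}^n\bigl(f_t(X_t^*)-Pf_t\bigr)\Bigr\|_p\le C_p^{\lambda_n}\,N_p(f),
\end{equation}
where $C_p$ depends only on $p$. Thus the constant is $n^{o(1)}$ for every fixed $p$.
\end{enumerate}
\end{theorem}

We arrange time in nested blocks and discard the blocks that contain too many exceptional cuts. Stationarity is used to show that few observations are discarded, although there are infinitely many scales. Each scale costs a constant factor in the moment bound, and only $o(\log n)$ scales lie below $n$.

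\begin{proof}
\emph{Step 1 (nested blocks).} For $i\ge1$ put $m_i=i+1$ and $\eta_i=\eps2^{-i}/(16m_i)$. Choose integers $1\le k_1<k_2<\cdots$ with
\begin{equation}\label{eq:ki}
16\,a_{k_i}/\eta_i\le e^{-m_i}.
\end{equation}
Set $L_0=2k_1$ and, for $\ell\ge1$,
\[
i(\ell)=\max\{i:2k_i\le L_{\ell-1}\},\qquad L_\ell=m_{i(\ell)}L_{\ell-1}.
\]
All $L_\ell$ are even. Since $m_{i(\ell)}\to\infty$, we have $\ell_n:=\min\{\ell:L_\ell\ge n\}=o(\log n)$.

Let $\Theta$ be a random sequence of nested partitions of $\Z$, in which the \emph{blocks of level $\ell$} are intervals of length $L_\ell$. The partition of level $0$ is chosen uniformly among its $L_0$ translates. The partition of level $\ell$ is chosen uniformly among the $m_{i(\ell)}$ ways of grouping consecutive blocks of level $\ell-1$. The law of $\Theta$ is translation invariant. In Steps 2--5 we condition on $\Theta$.

\emph{Step 2 (good blocks).} Apply Lemma~\ref{lem:cut} to $S=(-\infty,0]$ and $S'=[k_i,\infty)$, and let $u_c^i,v_c^i$ be the translates by $c\in\Z$ of the resulting variables. Fix a block $I$ of level $\ell\ge1$. Write $L=L_{\ell-1}$, and omit the index $i=i(\ell)$ from $m,k,\eta,u,v$. Let $I_1,\dots,I_m$ be the blocks of level $\ell-1$ in $I$, from left to right. For an \emph{offset} $r\in\{0,\dots,L/2-1\}$ and $2\le j\le m$, put $c_j=\min I_{j-1}+r$. Both $c_j$ and $c_j+k$ belong to $I_{j-1}$. Define
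\begin{align*}
\G_j&=\sigma(Z_t:\min I\le t\le c_j), & A_j&=\{\E[u_{c_j}\mid\G_j]\le1/\eta\},\\
\HH_j&=\sigma(Z_t:c_j+k\le t\le\max I_j), & B_j&=\{\E[v_{c_j}\mid\HH_j]\le1/\eta\}.
\end{align*}
We use even versions of the conditional expectations, chosen consistently under translations. The offset $r$ is \emph{good} if all the events $A_j$ and $B_j$ occur. The block $I$ is \emph{good} if at least half of its offsets are good. This event is even and depends only on $(Z_t)_{t\in I}$. Let $w_t=1$ if all blocks of level at least $1$ that contain $t$ are good, and $w_t=0$ otherwise.

\emph{Step 3 (few observations are discarded).} Call $c\in\Z$ \emph{$i$-exceptional} if
\[
\sup_{s\ge0}\E[u_c^i\mid Z_{c-s},\dots,Z_c]>1/\eta_i
\quad\text{or}\quad
\sup_{s\ge0}\E[v_c^i\mid Z_{c+k_i},\dots,Z_{c+k_i+s}]>1/\eta_i .
\]
The indicators of these events form a stationary sequence. By Doob's maximal inequality, its mean is at most $2\eta_i$. If a block $I$ of level $\ell$ with $i(\ell)=i$ is not good, then more than $L_{\ell-1}/4$ of its offsets are not good. Each of them yields a different $i$-exceptional point of $I$, so these points have density greater than $1/(4m_i)$ in $I$.

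If $0\in I$, the density exceeds $1/(4m_i)$ in $I\cap(-\infty,0]$ or in $I\cap[1,\infty)$. By the maximal ergodic inequality, applied in both directions, the probability that this happens for \emph{some} interval $I$ containing $0$ is at most $2\cdot4m_i\cdot2\eta_i=\eps2^{-i}$. This one estimate covers all levels $\ell$ with $i(\ell)=i$. Summing over $i$ gives
\begin{equation}\label{eq:few}
\P(w_0=0)\le\eps .
\end{equation}

\emph{Step 4 (one block).} In the notation of Step 2, let $T_1,\dots,T_m$ be odd symmetric random matrices in $L^p$, with $T_j$ a function of $(Z_t)_{t\in I_j}$. We claim that
\begin{equation}\label{eq:block}
\Bigl\|\ind_{\{I\text{ good}\}}\sum_{j=1}^mT_j\Bigr\|_p\le\kappa_pM,
\qquad
M:=\Bigl\|\sum_{j=1}^m\E T_j^2\Bigr\|_{p/2}^{1/2}+\Bigl(\sum_{j=1}^m\|T_j\|_p^p\Bigr)^{1/p},
\end{equation}
where $\kappa_p\ge1$ depends only on $p$.

Fix an offset $r$. For $\HH_j$-measurable $G$ put
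\[
\Rop_jG=\ind_{A_j}\bigl(\E[\ind_{B_j}G\mid\G_j]-\E[\ind_{B_j}G]\bigr).
\]
If $F$ and $G$ are real and $F$ is $\G_j$-measurable, then $\E[F\,\Rop_jG]=\cov(\ind_{A_j}F,\ind_{B_j}G)$. By~\eqref{eq:cut}, \eqref{eq:ki} and the definitions of $A_j$ and $B_j$, the absolute value of this covariance is at most $\frac12e^{-m}(\E F^2+\E G^2)$. Hence $\Rop_j$ has norm at most $e^{-m}$ on $L^2$. Acting entrywise on matrices, it satisfies the same bound for the norm $\|\cdot\|_2$, and it has norm at most $2$ for $\|\cdot\|_1$ and $\|\cdot\|_\infty$. By complex interpolation of the Schatten-valued $L^q$ spaces,
\begin{equation}\label{eq:interp}
\|\Rop_jG\|_q\le2e^{-m\theta(q)}\|G\|_q\le\frac{\|G\|_q}{m\,\theta(q)},\qquad
\theta(q)=2\min\Bigl(\frac1q,1-\frac1q\Bigr),\quad1<q<\infty .
\end{equation}

For $j\ge2$ let $U_j=\ind_{A_j}\ind_{B_j}T_j$. The variable $\ind_{B_j}T_j$ is odd, hence centered, and therefore
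\[
\E[U_j\mid\G_j]=\Rop_jT_j,\qquad\E[U_j^2\mid\G_j]\preceq\E T_j^2+\Rop_j(T_j^2).
\]
Moreover, $U_j$ is $\G_{j+2}$-measurable, where $\G_j:=\sigma(Z_t:t\in I)$ for $j>m$. Thus the variables $d_j=U_j-\Rop_jT_j$ are martingale differences along the even indices, and also along the odd indices. They satisfy $\|d_j\|_p\le2\|T_j\|_p$ and $\E[d_j^2\mid\G_j]\preceq\E[U_j^2\mid\G_j]$. For $p>2$, \eqref{eq:interp} yields
\[
\Bigl\|\sum_j\E[d_j^2\mid\G_j]\Bigr\|_{p/2}\le\Bigl(1+\frac1{\theta(p/2)}\Bigr)M^2 .
\]
For $p=2$ the left-hand side is at most $\sum_j\|T_j\|_2^2\le M^2$. In both cases, $\sum_j\|\Rop_jT_j\|_p\le M/\theta(p)$. Applying~\eqref{eq:JX} to the two martingales, we obtain $\|T_1+\sum_{j\ge2}U_j\|_p\le\kappa_p'M$, with $\kappa_p'\ge1$ depending only on $p$.

If the offset $r$ is good, then $U_j=T_j$ for all $j\ge2$. Consequently,
\[
\E\Bigl[\ind_{\{r\text{ good}\}}\tr\Bigl|\sum_jT_j\Bigr|^p\Bigr]\le(\kappa_p'M)^p .
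\]
Averaging over $r$ proves~\eqref{eq:block} with $\kappa_p=2\kappa_p'$.

\emph{Step 5 (induction over the levels).} Set $f_t=0$ outside $[1,n]$. For a block $I$ of level $0$ let $T_I=\sum_{t\in I}\Delta_t$, and for higher levels let $T_I=\ind_{\{I\text{ good}\}}\sum_jT_{I_j}$. Each $T_I$ is an odd function of $(Z_t)_{t\in I}$. Put
\[
\Sigma_I=\sum_{t\in I}Pf_t^2,\qquad\sigma_I=\|\Sigma_I\|_{p/2}^{1/2},\qquad\tau_I=\Bigl(\sum_{t\in I}\|f_t(X_0)\|_p^p\Bigr)^{1/p},
\]
and $\kappa=2\max(\kappa_2,\kappa_p)$. For real $f_t$, induction with~\eqref{eq:block} for $p=2$ gives $\E T_I^2\le(2L_0\kappa^\ell)^2\Sigma_I$ at level $\ell$. Applying this to the coordinates of $f_tx$, for a fixed vector $x$, we get
\begin{equation}\label{eq:second}
\E T_I^2\preceq(2L_0\kappa^\ell)^2\,\Sigma_I
\end{equation}
in the matrix case. We now show that
\begin{equation}\label{eq:induction}
\|T_I\|_p\le2L_0\kappa^\ell(\sigma_I+\tau_I).
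\end{equation}
At level $0$ this follows from the triangle inequality. For the induction step, note that $\sum_j\tau_{I_j}^p=\tau_I^p$. Also $\sum_j\sigma_{I_j}^p\le\sigma_I^p$, because $\tr A^q+\tr B^q\le\tr(A+B)^q$ for $A,B\succeq0$ and $q\ge1$. By~\eqref{eq:second} and the induction hypothesis, the quantity $M$ in~\eqref{eq:block} is at most $2L_0\kappa^{\ell-1}(2\sigma_I+\tau_I)$. This proves~\eqref{eq:induction}.

The interval $[1,n]$ meets at most two blocks $I$ of level $\ell_n$. For each of them, $\sum_{t\in I}w_t\Delta_t$ equals either $T_I$ or $0$, according to whether all larger blocks containing $I$ are good. Hence
\begin{equation}\label{eq:weighted}
\Bigl\|\sum_{t=1}^nw_t\Delta_t\Bigr\|_p\le4L_0\kappa^{\ell_n}N_p(f).
\end{equation}

\emph{Step 6 (conclusion).} The bounds~\eqref{eq:few} and~\eqref{eq:weighted} hold for every value of $\Theta$, so they also hold unconditionally. Define $X^*$ by~\eqref{eq:nu}. The weights commute with translations, and the law of $(X',\Theta)$ is translation invariant. We may therefore write $X_t^*=\psi((X_{t+s})_{s\in\Z},\xi_t)$ for a measurable $\psi$ and i.i.d.\ uniform variables $\xi_t$ independent of $X$. The sequence $(X_t,\xi_t)$ is stationary and strongly mixing, hence ergodic, and $(X,X^*)$ is a factor of it. Lemma~\ref{lem:coupling}(i) now gives part (i). Lemma~\ref{lem:coupling}(iii) gives~\eqref{eq:main} with $\lambda_n=\ell_n+\lceil\log_2L_0\rceil$ and $C_p=40c_p\kappa$.
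\end{proof}

By the ergodic theorem, the set $\{t:X_t^*\ne X_t\}$ almost surely has density at most $\eps$. So whenever a strongly mixing sequence violates Rosenthal's inequality by a power of $n$, the violation is due to one sparse set of observations, which is the same for all functions.

\subsection{Explicit bounds for a fixed sample size}

For second moments the constant loss per level can be avoided. Instead of discarding whole blocks, we charge each observation for every cut above it and give small weight to those with a large total charge. For $1\le k\le n$ let
\[
\Lambda_{k,n}=\sum_{i\ge0:\ k2^i\le n}\alpha^X(k2^i).
\]
The Cantor-type sets in the next proof are borrowed from~\cite{mpr}.

\begin{theorem}[Variance coupling]\label{thm:var}
Let $X$ be identically distributed, not necessarily stationary, and let $1\le k\le n$ and $R>1$. There are variables $X_1^*,\dots,X_n^*$ with law $P$ such that
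\[
\max_{t\le n}\P(X_t^*\ne X_t)\le\frac{32\Lambda_{k,n}}{\log R}
\qquad\text{and}\qquad
\var\Bigl(\sum_{t=1}^nf_t(X_t^*)\Bigr)\le8kR\sum_{t=1}^n\var f_t(X_0)
\]
for all real $f_1,\dots,f_n\in L^2(P)$.
\end{theorem}
\begin{proof}
\emph{Step 1 (Cantor sets).} Let $E_0=\{0,\dots,k-1\}$ and $g_j=k2^{\lfloor j/2\rfloor}$. Let $E_{j+1}$ consist of $E_j$ followed by a gap of $g_j$ points and a translate of $E_j$. Then $|E_j|=k2^j$, and $E_j$ lies in an interval of length
\[
k2^j\Bigl(1+\sum_{i<j}2^{\lfloor i/2\rfloor-i-1}\Bigr)\le\tfrac52|E_j|.
\]
Let $J$ be the smallest nonnegative integer with $|E_J|\ge n$. Then $\sum_{j<J}\alpha^X(g_j)\le2\Lambda_{k,n}$.

\emph{Step 2 (charges).} Put $f_t=0$ outside $[1,n]$, and fix a translate $E$ of $E_J$. Its construction defines a binary tree whose leaves are intervals of length $k$. At a node with halves $E'$ and $E''$ separated by the gap $g_j$, take $u,v$ from Lemma~\ref{lem:cut} and put $\rho=16\alpha^X(g_j)$. Charge $\frac12\log(1+\rho u)$ to each $t\in E'$, and $\frac12\log(1+\rho v)$ to each $t\in E''$. The total charge $H_t$ of a point $t\in E$ is even, and
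\[
\E H_t\le8\sum_{j<J}\alpha^X(g_j)\le16\Lambda_{k,n}.
\]
For $y\in\R$, define $T$ at a leaf as the sum of the $\Delta_t$ over that leaf. At a node whose halves carry $T'$ and $T''$, let $T=F+G$ with
\[
F=(1+\rho u)^{-(1+\mathrm{i}y)/2}\,T',\qquad G=(1+\rho v)^{-(1+\mathrm{i}y)/2}\,T''.
\]
Both $F$ and $G$ are odd. Applying~\eqref{eq:cut} to their real parts and to their imaginary parts gives
\[
\E|T|^2\le\E[(1+\rho u)|F|^2]+\E[(1+\rho v)|G|^2]=\E|T'|^2+\E|T''|^2 .
\]
At the leaves we use the Cauchy--Schwarz inequality and $\E\Delta_t^2=2\var f_t(X_0)$. At the root we obtain
\begin{equation}\label{eq:bessel}
\E\Bigl|\sum_{t\in E}e^{-(1+\mathrm{i}y)H_t}\Delta_t\Bigr|^2\le2k\sum_{t\in E}\var f_t(X_0)\qquad\text{for all }y\in\R .
\end{equation}

\emph{Step 3 (cutoff).} Let $h=\frac12\log R$ and
\[
w_t^E:=\min\bigl(1,e^{-2(H_t-h)}\bigr)=e^{h-H_t}e^{-|H_t-h|}
=e^h\int_\R e^{\mathrm{i}yh}\,e^{-(1+\mathrm{i}y)H_t}\,\frac{dy}{\pi(1+y^2)} .
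\]
Then $\E(1-w_t^E)\le\P(H_t>h)\le32\Lambda_{k,n}/\log R$. By~\eqref{eq:bessel} and Minkowski's inequality,
\[
\Bigl\|\sum_{t\in E}w_t^E\Delta_t\Bigr\|_2^2\le2kR\sum_{t\in E}\var f_t(X_0).
\]

\emph{Step 4 (averaging).} Each $t$ belongs to exactly $|E_J|$ translates $E$. Let $w_t$ be the average of the corresponding weights $w_t^E$. At most $n+\frac52|E_J|\le\frac72|E_J|$ translates meet $[1,n]$, so the Cauchy--Schwarz inequality gives
\[
\Bigl\|\sum_{t=1}^nw_t\Delta_t\Bigr\|_2^2\le\frac{7}{2|E_J|}\sum_E2kR\sum_{t\in E}\var f_t(X_0)=7kR\sum_{t=1}^n\var f_t(X_0).
\]
Parts (i) and (ii) of Lemma~\ref{lem:coupling} finish the proof.
\end{proof}

\begin{remark}[Comparison with Berbee's lemma]\label{rem:berbee}
Berbee's lemma changes each observation with probability at most $\beta(k)$ and inflates variances by at most $k$. If $\alpha^X(k)=O(k^{-a})$ for some $a>0$, then $\Lambda_{k,n}=O(k^{-a})$ uniformly in $n$. With $R=e$, Theorem~\ref{thm:var} changes each observation with probability $O(k^{-a})$ and inflates variances by at most $22k$. The two trade-offs have the same order.

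For general rates, take $k=1$ and note that $\Lambda_{1,n}\le2\sum_{j\le n}\alpha^X(j)/j$. Changing each observation with probability at most $\eps$ then gives a variance inflation of at most
\begin{equation}\label{eq:upper}
8\exp\Bigl(\frac{64}{\eps}\sum_{j\le n}\frac{\alpha^X(j)}{j}\Bigr).
\end{equation}
\end{remark}

\section{Optimality}\label{sec:opt}

We now show that the exponent in~\eqref{eq:upper} has the right order. In the example, values are repeated many times, but on such different time scales that no single cut reveals much dependence.

\begin{theorem}\label{thm:lower}
Let $(a_k)$ be nonincreasing, with $k^{-1/4}\le a_k\le1$ and $\sum_ka_k/k=\infty$. There is a strictly stationary sequence $X$, uniformly distributed on $[0,1]$ and with $\alpha^X(k)\le4a_k$, that has the following property. Let $n\ge2$, and let $X_1^*,\dots,X_n^*$ be uniform on $[0,1]$ with $\P(X_t^*\ne X_t)\le1/6$ for each $t$. If $\var(\sum_{t\le n}f(X_t^*))\le Vn\var f(X_0)$ for all bounded measurable $f$, then
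\[
V\ge\frac1{50}\exp\Bigl(\frac1{12}\sum_{k\le n}\frac{a_k}{k}\Bigr).
\]
\end{theorem}
\begin{proof}
\emph{Step 1 (construction).} Let $b_l=a_{l^2}/2$, and let $\tau\ge1$ be an integer random variable with $\P(\tau=l\mid\tau\ge l)=b_l/(l+1)$. Write $q_l=\P(\tau\ge l)$ and $p_l=\P(\tau=l)$. We have $1-b_l/(l+1)\ge\sqrt{l/(l+1)}$ and $\sum_{l^2\le k<(l+1)^2}a_k/k\le12b_l/(l+1)$. Hence
\begin{equation}\label{eq:q}
q_l\le q_k\sqrt{k/l}\quad(l\le k),\qquad
q_n\le\exp\Bigl(-\frac1{12}\sum_{k\le n}\frac{a_k}k\Bigr)\quad(n\ge2).
\end{equation}
In particular, $\tau$ is almost surely finite.

Let $\nu$ be the stationary $\sigma$-finite measure of the renewal set $S\subset\Z$ with gaps distributed as $\tau$. It gives mass $p_{i+j}$ to the event that $-i\le0$ and $j\ge1$ are consecutive points of $S$, and on this event the remaining gaps are independent copies of $\tau$. The measure $\nu$ is invariant under translations and reflections, and $\nu(t\in S)=1$ for all $t$.

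Let $\Pi$ be a Poisson process of pairs $(S,y)$, $y\in[0,1]$, with intensity $\nu\otimes dy$. Call $t$ \emph{covered} if exactly one pair of $\Pi$ has $t\in S$; this has probability $1/e$. If $t$ is covered, let $X_t$ be the mark $y$ of that pair. Otherwise let $X_t=\xi_t$, where the $\xi_t$ are i.i.d.\ uniform and independent of $\Pi$. The sequence $X$ is stationary with uniform marginals.

\emph{Step 2 (one renewal set).} Let $k\ge3$, $S_-=S\cap(-\infty,0]$ and $S_+=S\cap[k,\infty)$. We claim that, for $f(S_-)$ and $g(S_+)$ in $L^2(\nu)$,
\begin{equation}\label{eq:schur}
\Bigl|\int f(S_-)g(S_+)\,d\nu\Bigr|\le16a_k\,\|f\|_{L^2(\nu)}\|g\|_{L^2(\nu)} .
\end{equation}
Let $-i=\max S_-$, $J_-=k+i$ and $J_+=\min S_+$. The reflection $t\mapsto k-t$ exchanges $J_-$ and $J_+$. We apply the Cauchy--Schwarz inequality to $f\cdot(J_-/J_+)^{1/4}$ and $g\cdot(J_+/J_-)^{1/4}$, and see that it suffices to prove
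\[
\E[J_+^{-1/2}\mid S_-]\le16a_kJ_-^{-1/2}.
\]

Let $s$ be the first positive point of $S$. Given $S_-$, the probability that $s=j$ is $p_{i+j}/q_{i+1}\le b_{i+j}/(i+j+1)$. For $j\ge k/2$ we have $b_{i+j}\le a_k/2$ and $i+j\ge(J_-+j)/3$. Since $J_+\ge s$, the event $\{s\ge k/2\}$ contributes at most
\[
\frac{3a_k}2\sum_{j\ge1}\frac{j^{-1/2}}{J_-+j}\le\frac{3\pi}2a_kJ_-^{-1/2}\le5a_kJ_-^{-1/2}.
\]

The event $\{s<k/2\}$ has conditional probability at most $\min(1,k/(i+1))\le2\sqrt{k/J_-}$. On this event, let $\tau'$ be the first gap after $s$ of length at least $k$, and let $W$ be the total length of the gaps between $s$ and that gap. Using~\eqref{eq:q}, and splitting the first sum below at $l=\sqrt k$, we find
\[
\E W=\sum_{l<k}\frac{lp_l}{q_k}\le\sum_{l<k}b_l\sqrt{k/l}\le k^{3/4}+ka_k\le2ka_k,
\qquad
\E[(\tau')^{-1/2}]\le b_k\sum_{l\ge k}l^{-3/2}\le\frac{3a_k}{2\sqrt k}.
\]
If $W<k/2$, then $J_+=s+W+\tau'\ge\tau'$. The complementary event has probability at most $4a_k$, and on it $J_+\ge k$. So $\{s<k/2\}$ contributes at most $2\sqrt{k/J_-}\cdot\frac{11}2a_kk^{-1/2}=11a_kJ_-^{-1/2}$. This proves~\eqref{eq:schur}.

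\emph{Step 3 (mixing).} For $k\le2$ the bound $\alpha^X(k)\le4a_k$ is trivial, so let $k\ge3$. Take $A\in\sigma(X_t:t\le0)$ and $B\in\sigma(X_t:t\ge k)$, and put $F=\P(A\mid\Pi)$ and $G=\P(B\mid\Pi)$. Then $\P(A\cap B)-\P(A)\P(B)=\cov(F,G)$. The Fock space representation~\cite[Theorem~1.1]{lp} states that
\[
\cov(F,G)=\sum_{m\ge1}\frac1{m!}\langle F_m,G_m\rangle_{L^2((\nu\otimes dy)^{\otimes m})},
\]
where $F_m(z_1,\dots,z_m)$ is the expected $m$-fold difference of $F$ under the addition of the points $z_1,\dots,z_m$ to $\Pi$. The kernel $F_m$ depends on each argument only through $(S_-,y)$, and $G_m$ only through $(S_+,y)$. By~\eqref{eq:schur}, the product of the orthogonal projections onto these two subspaces of $L^2(\nu\otimes dy)$ has norm at most $\rho=\min(1,16a_k)$. Its $m$-th tensor power has norm at most $\rho^m\le\rho$. Thus $|\cov(F,G)|\le\rho\sqrt{\var F\var G}\le4a_k$.

\emph{Step 4 (counting repetitions).} Apply the assumed variance bound to the indicators of $m$ equal subintervals of $[0,1]$, sum over them, and let $m\to\infty$. This shows that the number $\Gamma$ of pairs $(s,t)\in[1,n]^2$ with $X_s^*=X_t^*$ satisfies $\E\Gamma\le Vn$.

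Let $N$ be the number of pairs of $\Pi$ for which $S$ meets $[1,n]$. Decomposing according to the last point of $S$ in $[1,n]$ and using~\eqref{eq:q}, we get $\E N=\sum_{l\le n}q_l\le2nq_n$. Let $Q$ be the number of covered $t\in[1,n]$ with $X_t^*=X_t$. Then $\E Q\ge(1/e-1/6)n\ge n/5$. These $Q$ observations take at most $N$ values, so $Q^2\le N\Gamma$. By the Cauchy--Schwarz inequality,
\[
n^2/25\le\E N\,\E\Gamma\le2n^2q_nV,
\]
and~\eqref{eq:q} gives the result.
\end{proof}

\begin{remark}[Consequences]\label{rem:opt}
Let $1\le V_n=n^{o(1)}$ be given. We can choose $a_k\downarrow0$ as in Theorem~\ref{thm:lower} with $a_n\log n\ge12\log(V_n\log n)$ for large $n$. The resulting sequence is strongly mixing, and it forces $V\ge V_n(\log n)/50$ for large $n$. So no prescribed subpolynomial sequence can replace the constant in Theorem~\ref{thm:main}, even for $p=2$ and bounded real functions. Since an $m$-dependent sequence has $V\le2m+1$, this $X$ also has no $m$-dependent modification with the same marginal law and $\P(X_t^*\ne X_t)\le1/6$, for any $m$.
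\end{remark}

\section{The median-of-means process}\label{sec:MoM}

Theorem~\ref{thm:main} reduces the analysis of a robust statistic to two tasks. First one treats $X^*$ by the moment arguments used for independent data. Then one checks that a small fraction of changed observations does little harm. We carry this out for the empirical process and for the MoM process.

Throughout this section, $X$ is strictly stationary and strongly mixing, with no assumption on the rate. We consider sequences $(\C_n)$ of classes of real measurable functions on $\X$ such that
\begin{equation}\label{eq:D}
\tag{D}
\begin{minipage}{0.84\textwidth}
for some $A<\infty$ and $0<\gamma<1$ and all large $n$, the class $\C_n$ is a union of at most $n^A$ subclasses, each spanning a linear space of dimension at most $n^\gamma$.
\end{minipage}
\end{equation}
The classes need not be nested, and no smoothness is assumed.

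\begin{theorem}[Bounded classes]\label{thm:ULLN}
If $(\C_n)$ satisfies~\eqref{eq:D} and $|f|\le1$ for all $f\in\bigcup_n\C_n$, then almost surely
\[
\sup_{f\in\C_n}\Bigl|\frac1n\sum_{t=1}^nf(X_t)-Pf\Bigr|\longrightarrow0 .
\]
\end{theorem}
\begin{proof}
Fix $\eps$ and take $X^*$ from Theorem~\ref{thm:main}. Consider a subclass whose span has dimension $D\le n^\gamma$. By John's theorem, the span carries a Euclidean norm $|\cdot|_2$ with $|f|_2\le\sup_x|f(x)|\le\sqrt D\,|f|_2$. Let $e=(e_1,\dots,e_D)^{\top}$ be an orthonormal basis. Then $|e(x)|\le\sqrt D$ for all $x$, and each member of the subclass equals $\langle c,e\rangle$ with $|c|\le1$. For $f_t=\bigl(\begin{smallmatrix}0&e\\e^\top&0\end{smallmatrix}\bigr)$ we have $N_p(f)\le3\sqrt{nD}$, so~\eqref{eq:main} yields
\[
\biggl\|\,\Bigl|\frac1n\sum_{t=1}^ne(X_t^*)-Pe\Bigr|\,\biggr\|_p\le n^{-(1-\gamma)/2+o(1)} .
\]
Take $p>2(A+2)/(1-\gamma)$. Markov's inequality, a union bound over the subclasses and the Borel--Cantelli lemma prove the assertion for $X^*$. By the ergodic theorem, the upper limit for $X$ is then at most $2\eps$ almost surely, and $\eps$ is arbitrary.
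\end{proof}

For example, let $\phi_n$ map $\X$ measurably into the unit ball of an \emph{arbitrary} normed space of dimension at most $n^\gamma$. Then $\|n^{-1}\sum_{t\le n}\phi_n(X_t)-P\phi_n\|\to0$ almost surely. Theorem~\ref{thm:var} gives a non-asymptotic counterpart.

\begin{corollary}\label{cor:finite}
If a class $\C$ of functions bounded by $1$ spans a space of dimension at most $D$, then for all $1\le k\le n$ and $R>1$,
\[
\E\sup_{f\in\C}\Bigl|\frac1n\sum_{t=1}^nf(X_t)-Pf\Bigr|\le\sqrt{\frac{8kRD}{n}}+\frac{64\Lambda_{k,n}}{\log R}.
\]
\end{corollary}
\begin{proof}
Expand the functions $f-Pf$ in an $L^2(P)$-orthonormal basis $e$ of their span. The coefficient vectors have length at most $1$, so the supremum for $X^*$ is almost surely at most $|n^{-1}\sum_te(X_t^*)|$. By Theorem~\ref{thm:var}, this variable has second moment at most $8kRD/n$. Each changed observation moves the supremum by at most $2/n$.
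\end{proof}

If only the variances are bounded, Theorem~\ref{thm:ULLN} fails (Remark~\ref{rem:mean}), and a robust estimator is needed. Following~\cite{lt}, fix a block size $B$ and put
\[
\mu_l(f)=\frac1B\sum_{j=1}^Bf(X_{lB+j})-Pf,\qquad l=0,\dots,K-1.
\]
Let $\hat\mu^o(f)$ be any median of these $K$ numbers, computed after the observations in some of the blocks have been replaced by arbitrary values. The corruption may depend on the whole sample. The last two steps of the next proof use the truncation and spectral counting argument known from independent data; see Diakonikolas, Kane and Pensia~\cite{dkp}.

\begin{theorem}[MoM process under two moments]\label{thm:MoM}
Let $\delta>0$ and $0\le\vartheta<1/2$. There is $B_0$, depending only on $\delta$, $\vartheta$ and $(\alpha^X(k))_{k\ge1}$, with the following property. Fix $B\ge B_0$, and let $(\C_K)$ satisfy~\eqref{eq:D}, with $\var f(X_0)\le1$ for all $f\in\bigcup_K\C_K$. Then almost surely, for all sufficiently large $K$ and every corruption of at most $\vartheta K$ blocks,
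\[
\sup_{f\in\C_K}|\hat\mu^o(f)|\le\delta .
\]
\end{theorem}
\begin{proof}
We may assume that $\delta\le1$. Put $\eta=(1/2-\vartheta)/8$ and $\eps'=\eta\delta^2/20$.

\emph{Step 1 (one exceptional set for all functions).} Take $X^*$ from Theorem~\ref{thm:main} with $\eps=\eta\eps'$, and let $\mu_0^*(f)$ be its first centered block mean. By~\eqref{eq:main} with $p=2$, there is $B_0$ such that $\E\mu_0^*(f)^2\le\eps'$ whenever $B\ge B_0$ and $\var f(X_0)\le1$. Let $G_0$ be the event that at most $\eps'B$ of the first $B$ observations are changed. By Markov's inequality, $\P(G_0^c)\le\eta$. On $G_0$,
\[
|\mu_0(f)-\mu_0^*(f)|^2\le\frac{\eps'}B\sum_{t=1}^B\bigl(f(X_t)-f(X_t^*)\bigr)^2 .
\]
The right-hand side has mean at most $4\eps'$, because $X_t^*$ has law $P$. Hence $\E[\mu_0(f)^2\ind_{G_0}]\le10\eps'$. The event $G=\{\P(G_0\mid X_1,\dots,X_B)\ge1/2\}$ depends only on the block, and it satisfies
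\begin{equation}\label{eq:G}
\P(G^c)\le2\eta,\qquad\E[\mu_0(f)^2\ind_G]\le\eta\delta^2\quad\text{whenever }\var f(X_0)\le1 .
\end{equation}

\emph{Step 2 (coupling the blocks).} The blocks $W_l=(X_{lB+1},\dots,X_{lB+B})$ form a stationary strongly mixing sequence. Let $W^*$ be its modification from Theorem~\ref{thm:main} with $\eps=\eta$. For a subclass of $\C_K$, choose a centered $L^2(P)$-orthonormal system $e=(e_1,\dots,e_D)^\top$ with $D\le K^\gamma$ such that every member of the subclass equals $Pf+\langle c,e\rangle$ for some $|c|\le1$. As the span is finite-dimensional, these identities hold outside a single $P$-null set. The case $D=0$ is trivial. Define three functions of a block:
\[
\zeta=(\mu_0(e_i))_{i\le D},\qquad\chi=\ind_G\,\ind_{\{|\zeta|^2\le D/\eta\}},\qquad F=\chi\,\zeta\zeta^\top .
\]
Since $\E|\zeta|^2\le D$, \eqref{eq:G} gives $\E(1-\chi)\le3\eta$, $\E F\preceq\eta\delta^2\,\mathrm{Id}$ and $\E F^2\preceq D\,\mathrm{Id}$. For $K$ copies of $F$ we therefore have
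\[
N_p\le D^{1/p}\sqrt{KD}+K^{1/p}D/\eta=O\bigl(K^{1+1/p-(1-\gamma)/2}\bigr),
\]
while for $K$ copies of $\chi$ we have $N_p\le2\sqrt K$. Apply~\eqref{eq:main} with $p>2(A+3)/(1-\gamma)$, followed by Markov's inequality and the Borel--Cantelli lemma. Almost surely, for all large $K$ and all subclasses of $\C_K$,
\[
\frac1K\sum_{l<K}F(W_l^*)\preceq2\eta\delta^2\,\mathrm{Id},\qquad
\frac1K\sum_{l<K}\bigl(1-\chi(W_l^*)\bigr)\le4\eta .
\]
By the ergodic theorem, we may also assume that $W_l^*\ne W_l$ for fewer than $2\eta K$ indices $l<K$.

\emph{Step 3 (counting).} Let $f\in\C_K$, with coefficient vector $c$. If $W_l^*=W_l$ and $\chi(W_l^*)=1$, then $\mu_l(f)^2=c^\top F(W_l^*)c$. At most $2\eta K$ such indices have $|\mu_l(f)|>\delta$. Including the corrupted blocks, fewer than $(2\eta+4\eta+2\eta+\vartheta)K=K/2$ of the block means exceed $\delta$ in absolute value. Hence every median lies in $[-\delta,\delta]$.
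\end{proof}

In contrast with~\cite[Theorem~2.6]{lt}, no uniform accuracy is required of a single block, and $B_0$ does not depend on the classes. On the other hand, Theorem~\ref{thm:MoM} is an almost sure statement and gives no explicit failure probability.

\begin{remark}[Mean vectors]
Let $\phi_K:\X\to\R^{D_K}$ have covariance matrix $\preceq\mathrm{Id}$, with $D_K\le K^\gamma$. Take $\C_K=\{\langle c,\phi_K\rangle:|c|\le1\}$. In the spirit of Lugosi and Mendelson~\cite{lm}, let $\hat m$ be any point whose projection on each unit vector lies within $\delta$ of the lower median of the projected block means. Under the conditions of Theorem~\ref{thm:MoM}, the true mean is almost surely such a point for all large $K$, and then $|\hat m-P\phi_K|\le2\delta$.
\end{remark}

\begin{remark}[The median is needed]\label{rem:mean}
For uncorrupted independent data, the sample mean in the previous remark is consistent. Dependence alone can destroy this. Let $X$ be constant on the intervals of a stationary renewal process with $\P(\tau\ge l)=l^{-1-\gamma/4}$, with independent uniform values on different intervals. The renewal process is aperiodic with finite mean, so $X$ is strongly mixing. The longest run up to time $n$ has length of order $n^{1/(1+\gamma/4)}\ge n^{1-\gamma/4}$ in probability. Let $D=\lfloor n^\gamma\rfloor$ and $f_i=\sqrt D\,\ind_{[(i-1)/D,\,i/D)}$ for $i\le D$. These functions have covariance matrix $\preceq\mathrm{Id}$, yet the largest error among their sample means is at least of order $n^{\gamma/4}$ in probability. The long runs act as outliers, and the example also shows that $\eps$ cannot be zero in Theorem~\ref{thm:main}.
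\end{remark}

\end{document}
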